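# Sampling Persistence Spheres: Polar Grids Lose a Power, Random Directions Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pegoraro's persistence sphere determines a measure on a compact window, with Hölder control of the partial transport distance $\mathrm{POT}_1$. In computations the sphere is replaced by its values at $m$ directions. We determine how much of the inverse estimate survives this step. Call the *resolution* of a set of directions the largest $\mathrm{POT}_1$ distance between two measures of combined mass at most one with identical samples. No set has resolution of smaller order than $m^{-1/2}$, and every well-distributed set achieves $m^{-1/3}$. We prove that latitude–longitude grids, the kind used in the original experiments, never do better than $m^{-5/12}$. When the line dual to their axis crosses the window, their resolution is exactly of order $m^{-1/3}$. In contrast, independent uniform directions achieve $m^{-1/2}\log^7m$, and the Hölder estimate holds for their samples up to this additive error. By duality, random ReLU neurons approximate all planar Lipschitz functions uniformly with the optimal exponent, while well-distributed neurons need not.

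## 1 Introduction

Vectorizations make persistence diagrams accessible to linear statistical methods. An inverse estimate says that diagrams with similar vectors are themselves similar. To apply to a computation, such an estimate must concern the finite vector that is actually stored.

**Persistence spheres and their inverse.** Pegoraro [1] associates with a measure $\mu$ on the upper half-plane a function $S(\mu)$ on $\mathbb S^2$. For measures of combined mass $M$ in a fixed compact window, Theorem 3 of [1] gives
$$\mathrm{POT}_1(\mu,\nu)\lesssim M^{3/5}\|S(\mu)-S(\nu)\|_\infty^{2/5}.$$
The same exponent was later obtained for the $L^2$ norm [2]. Both results use the whole function. The experiments in [1] evaluate it on latitude–longitude grids, and the discussion there asks what can be recovered from finitely many values.

**Fixed neurons.** By duality, this asks how well Lipschitz functions are approximated, in the uniform norm, by the span of $m$ ReLU neurons fixed in advance. In $L^2$ the arrangement of the neurons hardly matters. Extending work of Petrushev [3], Liu, Mao and Xu [4] obtain the optimal Sobolev rates for every well-distributed set, and explain the success of random neurons by their being nearly well distributed. Uniform rates are available when the neurons may depend on the target [5]. We show that for fixed neurons in the uniform norm, the arrangement changes the exponent.

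**Aliasing.** Regular sampling of the Radon transform is known to displace wave packets and change their frequency; see Stefanov [6] and Monard and Stefanov [7]. Our lower bound uses this mechanism. We choose one of two aliased packets to be sharply focused, so that little mass suffices to hide the other.

**Comparison with [1].** Combining the estimate above with the Lipschitz continuity of $S(\mu)$ bounds the resolution of a well-distributed set by $O(m^{-1/5})$. We prove the following.

1. **All well-distributed sets.** Their resolution is $O(m^{-1/3})$ (Theorem 1).
2. **A lower bound for polar grids.** For every axis and window, a polar grid has resolution $\gtrsim m^{-5/12}$. If the line dual to the axis crosses the window, the resolution is $\asymp m^{-1/3}$, so Theorem 1 is sharp (Theorem 2). The examples can be taken to be persistence diagrams with exactly equal samples.
3. **The optimal exponent.** Random directions have resolution $O(m^{-1/2}\log^7m)$ (Theorem 3). No choice of directions improves the exponent (Proposition 1).

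To our knowledge, neither the polynomial loss in item 2 nor the upper bound in item 3 was known.

**Outline.** Section 2 defines resolution. Section 3 develops a ridge representation and proves Theorem 1. Sections 4 and 5, which are independent of each other, treat polar grids and random directions. Section 6 discusses what remains open.

## 2 Sampled Persistence Spheres

Let $X=\{p\in\mathbb R^2:p_1<p_2\}$, let $\Delta$ be the diagonal and $\pi_\Delta$ the orthogonal projection onto it, and put $\mathrm{Pers}(p)=(p_2-p_1)/2$. For a finite signed measure $\eta$ on $\mathbb R^2$ with finite first moment, set
$$\Lambda(\eta)(v)=\int\langle v,(1,p)\rangle_+\,d\eta(p),\qquad \eta^{\rm aug}=\eta-(\pi_\Delta)_\#\eta,\qquad S(\eta)=\Lambda(\eta^{\rm aug})|_{\mathbb S^2}.$$
For $v=(v_0,v_1,v_2)$ write
$$t(v)=v_2-v_1,\qquad v'=\Big(v_0,\tfrac{v_1+v_2}2,\tfrac{v_1+v_2}2\Big),\qquad \ell_v=\{p:\langle v,(1,p)\rangle=0\}.$$
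Directly from the definition,
$$S(\eta)(v)=\Lambda(\eta)(v)-\Lambda(\eta)(v'),\qquad |S(\eta)(v)|\le|t(v)|\int|\mathrm{Pers}|\,d|\eta|.\tag{1}$$

The distance $\mathrm{POT}_1$ is the transport cost when mass may also be sent to or taken from $\Delta$. We use it only through
$$\mathrm{POT}_1(\mu,\nu)\asymp\sup\Big\{\int f\,d(\mu-\nu):\ \mathrm{Lip}(f)\le1,\ f|_\Delta=0\Big\}.\tag{2}$$
This follows from [1, Proposition 3] and Kantorovich–Rubinstein duality, on replacing a test function $f$ by $f-f\circ\pi_\Delta$.

Fix a compact convex window $K\subset X$ with nonempty interior. On $K$, mass and total persistence are comparable. Implicit constants may depend on $K$ and, for grids, on the spherical coordinate system. We write $\|\eta\|$ for total variation.

**Definition 1 (Resolution).** For a finite set $V\subset\mathbb S^2$ and positive measures $\mu,\nu$ on $K$, put
$$M=\mu(K)+\nu(K),\qquad \varepsilon_V=\max_{v\in V}|S(\mu)(v)-S(\nu)(v)|.$$
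The resolution of $V$ is $\mathrm{res}(V)=\sup\{\mathrm{POT}_1(\mu,\nu):M\le1,\ \varepsilon_V=0\}$.

Any procedure that sees only the samples has worst-case error at least $\mathrm{res}(V)/2$ on measures of mass at most one. This includes procedures based on spherical harmonic coefficients computed from the samples.

**Proposition 1 (Dimension Bound).** If $|V|=m$, then $\mathrm{res}(V)\gtrsim m^{-1/2}$.

*Proof.* Choose $m+1$ points $p^i\in K$ at distance at least $2r$ from each other and from $\Delta$, with $r\asymp m^{-1/2}$. Some $\eta=\sum c_i\delta_{p^i}$ with $\sum|c_i|=1$ has $S(\eta)=0$ on $V$. Apply (2) to its positive and negative parts, with $f(p)=\sum\mathrm{sign}(c_i)(r-|p-p^i|)_+$. ∎

Lower bounds on resolution pass to counting measures.

**Proposition 2 (Counting Measures).** For every $V$ and all sufficiently large $n$, there are two diagrams in $K$, with at most $n$ points in total, such that $\varepsilon_V=0$ and $\mathrm{POT}_1\gtrsim n\,\mathrm{res}(V)$.

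*Proof.* Choose $\mu,\nu$ as in the definition of $\mathrm{res}(V)$ and $f$ as in (2), with $\int f\,d(\mu-\nu)\gtrsim\mathrm{res}(V)$. By Carathéodory's theorem we may take $\mu,\nu$ finitely supported. For large $n$, pick $\lambda\in[n/4,n/2]$ with $\lambda(\mu(K)-\nu(K))\in\mathbb Z$. Round $\lambda\mu,\lambda\nu$ to counting measures, preserving the difference of their masses, with error bounded independently of $n$.

Put $F(p)=(S(\delta_p)(v))_{v\in V}$. The samples now differ by a bounded vector in the span of the differences $F(p)-F(q)$, $p,q\in K$. Since $F$ is continuous and piecewise affine, this span has a basis of increments along segments on which $F$ is affine. The vector is therefore a sum of boundedly many differences $F(p)-F(q)$. We cancel it by adding boundedly many points to the two diagrams. In total, the integral of $f$ changes by $O(1)$ as $n\to\infty$. ∎

## 3 Ridge Representations and a First Inverse Estimate

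### 3.1 The Space of Lines

Let $\mathbb D$ be the closed unit disc, $\vec\theta=(\cos\theta,\sin\theta)$, and $\mathcal L=[0,\pi)\times[-4,4)$. For $\ell=(\theta,b)\in\mathcal L$ and a signed measure $\eta$ on $\mathbb D$, put
$$\sigma_\ell(p)=(\vec\theta\cdot p-b)_+,\qquad U\eta(\ell)=\int\sigma_\ell\,d\eta.$$

Choose $R$ with $K\subset R\mathbb D$. We identify $\mathcal L$ with a subset of $\mathbb S^2$ by normalizing the vector $(-Rb,\vec\theta)$. Surface measure is then comparable to $d\ell=d\theta\,db$. If $\eta$ is the image of $(\mu-\nu)^{\rm aug}$ under $p\mapsto p/R$, then $\eta$ has mass zero, $\|\eta\|\le2M$, and
$$|U\eta|\asymp|S(\mu)-S(\nu)|\ \text{ on }\mathcal L,\qquad \mathrm{POT}_1(\mu,\nu)\lesssim\sup_{\mathrm{Lip}(f)\le1}\int f\,d\eta.\tag{3}$$

Balls in $\mathcal L$ are closed and refer to the metric $d(\ell,\ell')=\min_\pm|(\vec\theta,b)\pm(\vec\theta',b')|$. Given a dyadic $\delta\le1$, partition $\mathcal L$ into *cells* $Q$ of size $\pi\delta\times\delta$. Cells with the same $\theta$-interval form a *column*. A cell has diameter at most $4\delta$. A ball of radius $\omega\ge\delta$ meets $O(\omega/\delta)$ columns and $O(\omega^2/\delta^2)$ cells.

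**Definition 2.** For a bounded function $\varphi$ on $\mathcal L$, set
$$\|\varphi\|_*^2=\sup_B\frac{\delta^2}{\omega}\sum_{Q\cap B\ne\emptyset}\sup_Q|\varphi|^2,$$
where $B$ ranges over balls of any radius $\omega\ge\delta$. Set
$$Z(\eta)=\sup_{\|\varphi\|_*\le1}\int_{\mathcal L}|\varphi\,U\eta|\,d\ell.$$

The norm limits the energy carried by the lines close to any one line. Note that
$$\|\varphi\|_\infty\le\delta^{-1/2}\|\varphi\|_*,\qquad \|\varphi\|_1\lesssim\|\varphi\|_*,\qquad \|1\|_*\lesssim1.\tag{4}$$

### 3.2 Coefficients of a Mollified Function

Fix a smooth radial probability density $\gamma$ supported in $\mathbb D$, and let $\gamma_s=s^{-2}\gamma(\cdot/s)$. The representation below is filtered backprojection, used for ReLU networks in [5, 8]. We need localized bounds on its coefficients.

**Lemma 1 (Ridge Coefficients).** Let $F$ be bounded and supported in $2\mathbb D$, and let $0<s\le1$. There is a smooth $\varphi$ such that $F*\gamma_s=\int_{\mathcal L}\varphi(\ell)\sigma_\ell\,d\ell$ on $\mathbb D$ and
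$$|\varphi(\ell)|+s|\nabla\varphi(\ell)|\lesssim\int\frac{|F(p)|\,dp}{(s+|\vec\theta\cdot p-b|)^4}.\tag{5}$$
If $F$ is also $1$-Lipschitz on $\mathbb R^2$, then
$$\|\varphi\|_\infty\lesssim s^{-2},\qquad\|\varphi\|_1\lesssim s^{-3/2},\qquad\|\varphi\|_*\lesssim s^{-3/2}\ \text{ whenever }\delta\le s.\tag{6}$$

*Proof.* **Step 1: the representation.** Fourier inversion in polar coordinates gives $\gamma_s(p)=\int_0^\pi g_s(\vec\theta\cdot p)\,d\theta$, where $\widehat{g_s}(\beta)=c|\beta|\hat\gamma(s\beta)$. The only singularity of this symbol is that of $|\beta|$, so
$$|g_s^{(j)}(z)|\lesssim(s+|z|)^{-2-j}.$$
Put $w[F](\theta,b)=\int F(p)g_s(b-\vec\theta\cdot p)\,dp$. Then $F*\gamma_s(p)=\int_0^\pi w[F](\theta,\vec\theta\cdot p)\,d\theta$.

Take $\zeta\in C_c^\infty(-4,4)$ equal to $1$ on $[-3,3]$, and set $\varphi=\partial_b^2(\zeta w[F])$. Two integrations by parts give the representation. The bounds on $g_s$ give (5), because $|\vec\theta\cdot p-b|\asymp1$ wherever a derivative falls on $\zeta$.

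**Step 2: Lipschitz functions.** Moving one derivative onto $F$ gives
$$|\varphi|\lesssim1+|\partial_bw[\partial_1F]|+|\partial_bw[\partial_2F]|.$$
It suffices to treat $\partial_bw[G]$ with $|G|\le\mathbf 1_{2\mathbb D}$. This function is bounded by $C\int(s+|z|)^{-3}dz\lesssim s^{-2}$. That proves the first bound in (6), and handles balls of radius $\omega\le s$ in the third.

Let $B$ have centre $\ell_0$ and radius $\omega>s$. Write $G=G_1+G_2$, where $G_1$ is the part within distance $20\omega$ of the line $\ell_0$. Every line in a cell meeting $B$ stays at distance at least $\omega$ from the support of $G_2$. On these cells $|\partial_bw[G_2]|\lesssim\omega^{-2}$, which contributes $O(\omega^{-3})=O(s^{-3})$ to $\|\cdot\|_*^2$.

For $G_1$, Plancherel's theorem in polar coordinates gives
$$\|\partial_b^jw[G_1]\|_2^2\lesssim\int|\xi|^{2j+1}|\hat\gamma(s\xi)|^2|\widehat{G_1}(\xi)|^2d\xi\lesssim s^{-2j-1}\omega.$$
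A $\theta$-derivative acts as a $b$-derivative after $G_1$ is multiplied by a coordinate function. Hence $u=\partial_bw[G_1]$ satisfies $\|\partial_\theta^i\partial_b^ju\|_2^2\lesssim s^{-3-2i-2j}\omega$ for $i,j\le1$. Now sum over cells the elementary inequality
$$\delta^2\sup_Q|u|^2\lesssim\sum_{i,j\le1}\delta^{2i+2j}\int_Q|\partial_\theta^i\partial_b^ju|^2.$$
This proves the third bound in (6). The second follows from (4). ∎

If $f$ is $1$-Lipschitz, then $f-f(0)$ agrees on $\mathbb D$ with an $O(1)$-Lipschitz function supported in $2\mathbb D$. Thus, for each $0<s\le1$, there is a $\varphi$ satisfying (6) such that every $\eta$ of mass zero on $\mathbb D$ obeys
$$\Big|\int f\,d\eta\Big|\lesssim s\|\eta\|+\int_{\mathcal L}|\varphi\,U\eta|\,d\ell.\tag{7}$$
As in [1], inverse estimates follow by optimizing $s$.

**Theorem 1 (Well-Distributed Directions).** Suppose that every point of $\mathbb S^2$ is within distance $h$ of $V$. Then, for all $\mu,\nu$ on $K$,
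$$\mathrm{POT}_1(\mu,\nu)\lesssim M^{3/5}\varepsilon_V^{2/5}+Mh^{2/3}.$$
In particular, $\mathrm{res}(V)\lesssim m^{-1/3}$ when $h\lesssim m^{-1/2}$.

*Proof.* Normalize $M=1$. Since $\mathrm{POT}_1\lesssim1$, we may assume that $h$ and $\varepsilon_V$ are small. Given $v\in\mathbb S^2$, choose $v^1,v^2,v^3\in V$ within $h$ of the vertices of an equilateral triangle with centre $v$ and circumradius $10h$. Then $v=\sum c_iv^i$ with $c_i\ge0$ and $\sum c_i\le2$.

The function $z\mapsto\langle v,z\rangle_+-\sum c_i\langle v^i,z\rangle_+$ vanishes when $|\langle v,z\rangle|>11h|z|$, and is $O(h|z|)$ otherwise. For fixed $z$, the exceptional directions $v$ have area $O(h)$. Therefore
$$|S(\mu)-S(\nu)|\le2\varepsilon_V+E,\qquad\|E\|_{L^1(\mathbb S^2)}\lesssim h^2.$$
By (3), (6) and (7), $\mathrm{POT}_1\lesssim s+s^{-3/2}\varepsilon_V+s^{-2}h^2$. Take $s=\max\{\varepsilon_V^{2/5},h^{2/3}\}$. ∎

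## 4 Polar Grids

Fix spherical coordinates with axis $e\in\mathbb S^2$. The polar grid $G_N$ consists of the points whose colatitude and longitude are multiples of $\pi/N$. It has $m\asymp N^2$ points, is $O(1/N)$-dense, and is invariant under $v\mapsto-v$. Distinct points are at distance $\gtrsim N^{-2}$.

We shall construct a function on the space of lines that vanishes on the grid, and realize it by a signed density with very small tails. We write $O(k^{-\infty})$ for a quantity that is $O(k^{-j})$ for every $j$, and call it negligible.

### 4.1 Removing the Tails

**Lemma 2 (Exact Correction).** Fix a closed square $P\subset\operatorname{int}K$ with two sides parallel to $\Delta$. Suppose that $\eta$ annihilates affine functions, $(\pi_\Delta)_\#\eta=0$, $S(\eta)=0$ on $G_N$, and $\int_{P^c}(1+|p|)\,d|\eta|\le\tau$. Then there is an $\eta^*$ of mass zero, supported in $K$, such that
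$$S(\eta^*)=\Lambda(\eta^*)=0\ \text{ on }G_N,\qquad\|\eta^*-\eta\|\lesssim N^6\tau.$$

*Proof.* **Step 1: truncate.** The diagonal projection of $\eta|_P$ has total variation at most $\tau$. Lift it to a side of $P$ parallel to $\Delta$ and subtract it from $\eta|_P$. Then cancel the integral of $\mathrm{Pers}$ with an $O(\tau)$ multiple of $\delta_p-\delta_q$, where $p,q$ are two corners of $P$ with the same projection.

The resulting measure $\eta_1$ is supported in $P$, has zero diagonal projection, and annihilates affine functions. So $S(\eta_1)=\Lambda(\eta_1)$ is even, and it vanishes at $v$ if $\ell_v$ misses $P$. By (1), $|S(\eta_1)(v)|\lesssim|t(v)|\tau$ on $G_N$.

**Step 2: correct each sample.** Let $v\in G_N$ have $t(v)\ne0$, with $\ell_v$ meeting $P$. Take a segment $I\subset\ell_v$ of length $\asymp1$ at distance $\gtrsim1$ from $K^c$. Put $\varrho=c|t(v)|N^{-4}$.

For $w\in G_N\setminus\{\pm v\}$, the affine function $\langle w,(1,\cdot)\rangle$ has supremum norm $\gtrsim N^{-2}$ on $I$. The subset of $I$ where its modulus is at most $\varrho$ therefore has length $O(\varrho N^2)$. Each line $\ell_{w'}$, $w\in G_N$, is perpendicular to $\Delta$, so it makes an angle $\gtrsim|t(v)|$ with $\ell_v$. Its $\varrho$-neighbourhood covers a length $O(\varrho/|t(v)|)$ of $I$. For small $c$, some $q\in I$ avoids all these $O(N^2)$ sets.

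Let $\mathbf n$ be a unit normal to $\ell_v$. The transform $\Lambda$ of
$$\delta_{q+\varrho\mathbf n}+\delta_{q-\varrho\mathbf n}-2\delta_q$$
vanishes at every $w'$ with $w\in G_N$, and at every $w\in G_N\setminus\{\pm v\}$. At $\pm v$ it equals $\varrho|(v_1,v_2)|\gtrsim\varrho$. A multiple of size $O(N^4\tau)$ thus cancels the samples at $\pm v$ and changes no other. Do this for each antipodal pair. ∎

### 4.2 Adapted Coordinates and Synthesis

**Lemma 3 (Resonant Phase).** There are affine coordinates $(x,y)$, with origin in $\operatorname{int}K$ and $x$-axis not perpendicular to $\Delta$, and a smooth real function $\Phi(a,b)$ near $0$, all independent of $N$, such that:

- $\Phi(0)=0$ and $\nabla\Phi(0)=(0,1)$;
- $e^{iN\Phi(a,b)}$ takes a single value $z_N$ at all $(a,b)$ near $0$ for which $\{y=ax+b\}=\ell_v$ with $v\in G_N$.

One can always arrange $\Phi_{aa}(0)\ne0$ (the *curved case*). If $\ell_e$ meets $\operatorname{int}K$, one can instead arrange that $\Phi$ depends only on $b$ (the *flat case*).

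*Proof.* Let $v(a,b)\in\mathbb S^2$ represent a positive multiple of the affine function $y-ax-b$. This is a local chart of the sphere. We take for $\Phi$ twice the colatitude or twice the longitude of $v(a,b)$, minus its value at $0$. The second property then holds. It remains to obtain $\Phi_a(0)=0\ne\Phi_b(0)$, since rescaling $y$ normalizes $\Phi_b(0)$.

In the flat case, take $\ell_e$ as the $y$-axis and use longitude. Let $q_b$ be the point with coordinates $(0,b)$. The vector $(1,q_b)$ lies in $e^\perp$ and is orthogonal to $v(a,b)$. So the longitude of $v(a,b)$ differs from that of $(1,q_b)$ by a right angle. It depends only on $b$. Its derivative is nonzero, because $(1,q_b)$ moves along a line in $e^\perp$ that misses $0$.

In the curved case, choose $q\in\operatorname{int}K$ such that $z=(1,q)$ satisfies
$$\langle e,z\rangle\ne0,\qquad t(e)|z|^2-\langle e,z\rangle t(z)\ne0.$$
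This is possible because both expressions are nonzero polynomials in $q$. Let $v^*$ be the normalized projection of $e$ onto $z^\perp$. Then $v^*\ne\pm e$ and $t(v^*)\ne0$. Take $q$ as the origin and $\ell_{v^*}$ as the $x$-axis. Colatitude has nonzero gradient at $\pm v^*$, and its restriction to the great circle $z^\perp$ has nondegenerate critical points there. That circle is parametrized locally by $v(a,0)$. ∎

For $u\in C_c^\infty(\mathbb R^2)$, let $\hat u(a,\beta)$ be its Fourier transform in $b$. Define a density $\mathcal Ru$ in the coordinates $(x,y)$ by
$$\widehat{\mathcal Ru}(\alpha,\beta)=-\beta^2\hat u(-\alpha/\beta,\beta),$$
with value zero at $\beta=0$. Plancherel's theorem gives
$$\|\mathcal Ru\|_2^2=c\iint|\beta|^5|\hat u(a,\beta)|^2\,da\,d\beta.\tag{8}$$

**Lemma 4 (Synthesis).** The density $\mathcal Ru$ is $O((1+|p|)^{-4})$ and annihilates affine functions. Its pushforward by $y-ax$ is $\partial_b^2u(a,\cdot)$, and its pushforward by $x$ is zero. In particular,
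$$\int(y-ax-b)_+\,\mathcal Ru\,dx\,dy=u(a,b).$$

Suppose further that $u=Ae^{ik\Psi}$, where $A$ and the real phase $\Psi$ range over bounded sets of $C^\infty$, the support of $A$ stays in a fixed compact set, and $\Psi_b\ge c_0>0$ on that support. Then, uniformly as $k\to\infty$:

1. $\hat u(a,\beta)$ is negligible for $|\beta|\le c_0k/2$.
2. On bounded sets, $\mathcal Ru(x,y)=c\int\partial_b^3u(a,y-ax)\,da$, up to an error negligible in $C^1$.
3. $\mathcal Ru(p)=O(k^{-\infty})(1+|p|)^{-4}$ when $p$ is at least a fixed positive distance from
$$\Sigma=\{(x,ax+b):(a,b)\in\operatorname{supp}A,\ x=\Psi_a/\Psi_b\}.$$

*Proof.* The transform $\widehat{\mathcal Ru}(\xi)$ is supported in a cone $|\alpha|\lesssim|\beta|$. Its derivatives of order $j$ are $O(|\xi|^{2-j})$ near zero and decay rapidly at infinity. The dyadic piece $|\xi|\asymp\varrho$ therefore contributes $O(\varrho^4(1+\varrho|p|)^{-5}(1+\varrho)^{-5})$ to $\mathcal Ru(p)$. Summing gives the decay. The moments and pushforwards are read off from the Fourier transform.

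Now take a fixed $\zeta\in C_c^\infty(c_0/2,\infty)$ equal to $1$ near the range of $\Psi_b$ on $\operatorname{supp}A$. Integration by parts in $b$ shows that $(1-\zeta(\beta/k))\hat u$ and all its derivatives are $O((k+|\beta|)^{-\infty})$. This proves item 1. By the preceding paragraph, this part contributes $O(k^{-\infty})(1+|p|)^{-4}$ to
$$\mathcal Ru(x,y)=c\iint|\beta|^3\hat u(a,\beta)e^{i\beta(y-ax)}\,da\,d\beta.$$
We may also replace $|\beta|^3$ by $\beta^3$ with an error negligible in $C^1$, which proves item 2.

The remaining part of $\mathcal Ru$ is
$$ck^4\iiint\beta^3\zeta(\beta)A\,e^{ik(\Psi+\beta(y-ax-b))}\,da\,db\,d\beta.$$
The gradient of the phase is $(\Psi_a-\beta x,\ \Psi_b-\beta,\ y-ax-b)$. In the region of item 3 it has size $\gtrsim1+|p|$, and the higher derivatives are $O(1+|p|)$. Repeated integration by parts proves item 3. ∎

### 4.3 The Lower Bound

**Theorem 2 (Resolution of Polar Grids).** For every window and every axis,
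$$\mathrm{res}(G_N)\gtrsim N^{-5/6}\asymp m^{-5/12}.$$
If $\ell_e$ meets the interior of $K$, then
$$\mathrm{res}(G_N)\asymp N^{-2/3}\asymp m^{-1/3}.$$

For the axes $(0,0,1)$ and $(0,1,0)$, the line $\ell_e$ is $\{\text{death}=0\}$ and $\{\text{birth}=0\}$, respectively.

*Proof.* The upper bound is Theorem 1. For the lower bounds we may assume that $N$ is large. Apply Lemma 3, and set $k=N^{2/3}$ in the flat case and $k=N^{5/6}$ in the curved case. We show that $\mathrm{res}(G_N)\gtrsim1/k$.

**Step 1: two functions with the same samples.** Fix a square $P$ as in Lemma 2, centred at the origin, and $\kappa>0$ with $\{|x|,|y|\le3\kappa\}\subset P$. Fix a sufficiently small $r\ll\kappa$. Let $\chi$ be smooth, supported in $[-r,r]^2$, and equal to $1$ near $0$. Let $\rho$ be a smooth probability density supported in $[1,2]$, and put $\psi(z)=\int\rho(\tau)e^{i\tau z}d\tau$.

Set $x_0=\kappa k/N$, and write $\tilde g(a,b)=g(a,b+x_0a)$ for any function $g$. Define
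$$w=\chi\,\psi(k\Phi)\,e^{iN\Phi},\qquad u_{\rm hi}=\tilde w,\qquad u_{\rm lo}=z_Ne^{-iN\Phi}u_{\rm hi},\qquad \eta=\mathcal R(u_{\rm lo}-u_{\rm hi}).$$
The two functions agree on the grid lines, so $\Lambda(\eta)=0$ on $G_N$ by Lemma 4. For small $r$, no line of slope $|a|\le r$ is perpendicular to $\Delta$. Hence $(\pi_\Delta)_\#\eta=0$, and $S(\eta)=0$ on $G_N$.

**Step 2: locate the two densities.** We have
$$u_{\rm hi}=\int\rho(\tau)\,\tilde\chi\,e^{i(N+\tau k)\tilde\Phi}d\tau,\qquad u_{\rm lo}=z_N\int\rho(\tau)\,\tilde\chi\,e^{ik(\tau\tilde\Phi+\Theta)}d\tau,$$
where
$$\Theta=\frac Nk(\tilde\Phi-\Phi)=\kappa a\int_0^1\Phi_b(a,b+sx_0a)\,ds$$
is bounded in $C^\infty$. For large $N$ and $|a|,|b|\le2r$,
$$\nabla\tilde\Phi=(0,1)+O(r),\qquad\nabla(\tau\tilde\Phi+\Theta)=(\kappa,\tau)+O(r).$$
Apply Lemma 4 for each $\tau$. Up to negligible tails, $\mathcal Ru_{\rm hi}$ lies within $O(r)$ of the origin, and $\mathcal Ru_{\rm lo}$ lies within $O(r)$ of $[\kappa/2,\kappa]\times\{0\}$. In particular, $\int_{P^c}(1+|p|)\,d|\eta|$ is negligible.

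**Step 3: the low-frequency density is spread out.** Choose a smooth $\chi_0\ge0$, supported in $P\cap\{x\ge\kappa/4\}$ and equal to $1$ on $[\kappa/3,2\kappa]\times[-\kappa,\kappa]$. We have
$$|\partial_b^ju_{\rm lo}|\lesssim k^j(1+k|\tilde\Phi|)^{-2}.$$
For $x\ge\kappa/4$, the function $a\mapsto\tilde\Phi(a,y-ax)$ has derivative at most $-\kappa/8$ on the interval where $|a|,|y-ax|\le2r$. Item 2 of Lemma 4 gives
$$|\mathcal Ru_{\rm lo}|\lesssim k^2,\qquad|\nabla\mathcal Ru_{\rm lo}|\lesssim k^3\qquad\text{on }\operatorname{supp}\chi_0.$$
In particular, $\|\mathcal Ru_{\rm lo}\|_1\lesssim k^2$.

Since $\psi(0)=1$, we have $\|u_{\rm lo}\|_2^2\gtrsim1/k$. Item 1 of Lemma 4 and (8) yield $\|\mathcal Ru_{\rm lo}\|_2^2\gtrsim k^4$. The function $f=k^{-3}\chi_0\overline{\mathcal Ru_{\rm lo}}$ is therefore bounded and $O(1)$-Lipschitz, vanishes on $\Delta$, and by Step 2 satisfies
$$\Big|\int f\,d\eta\Big|\gtrsim k.\tag{9}$$

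**Step 4: the high-frequency density is focused.** The density $\mathcal Ru_{\rm hi}$ is the translate of $\mathcal Rw$ by $(x_0,0)$. The function $N^{-3}\partial_b^3w$ is a finite combination, with bounded coefficients, of terms $A\cdot(W\circ\Phi)$. Here $A$ is a fixed smooth function supported in $[-r,r]^2$, and
$$W(z)=\int\tau^j\rho(\tau)e^{i(N+\tau k)z}d\tau,\qquad0\le j\le3.$$
By Lemma 4, it suffices to bound the $L^1$ norm, on an $O(r)$-neighbourhood of the origin, of
$$J(x,y)=\int A(a,y-ax)\,W(\Phi(a,y-ax))\,da.$$

In the flat case, let $W_2$ be obtained from $W$ by inserting the factor $-(N+\tau k)^{-2}$ in the integral. Then $W_2''=W$ and $|W(z)|+N^2|W_2(z)|\lesssim(1+k|z|)^{-2}$. Since $\partial_a[\Phi(y-ax)]=-x\Phi'(y-ax)$, integrating by parts twice when $|x|>1/N$ gives
$$|J(x,y)|\lesssim(1+N|x|)^{-2}\int_{-r}^r(1+k|y-ax|)^{-2}da.$$
Thus $\|J\|_1\lesssim1/(Nk)$, and $\|\mathcal Ru_{\rm hi}\|_1\lesssim N^2/k=k^2$.

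In the curved case, the Morse lemma with parameters provides a smooth change of variable $a\mapsto z$ such that
$$\Phi(a,y-ax)=\Phi^*(x,y)\pm z^2,\qquad\partial_y\Phi^*(0)=1.$$
It applies on the whole relevant region if $r$ is small. Then
$$J=\int\tau^j\rho(\tau)e^{i(N+\tau k)\Phi^*}I(N+\tau k)\,d\tau,\qquad I(\lambda)=\int A_1(z,x,y)e^{\pm i\lambda z^2}dz,$$
with $A_1$ smooth and compactly supported in $z$. Stationary phase gives $|I^{(l)}(\lambda)|\lesssim\lambda^{-1/2-l}$. Two integrations by parts in $\tau$ yield
$$|J|\lesssim N^{-1/2}(1+k|\Phi^*|)^{-2}.$$
Integrating first in $y$, we get $\|J\|_1\lesssim N^{-1/2}/k$. Hence $\|\mathcal Ru_{\rm hi}\|_1\lesssim N^{5/2}/k=k^2$.

**Step 5: conclude.** In both cases $\|\eta\|\lesssim k^2$. Replace $f$ and $\eta$ by suitable real or imaginary parts, so that (9) still holds. Lemma 2 changes $\eta$ negligibly into a measure on $K$ with zero samples. Its positive and negative parts have combined mass $O(k^2)$ and, by (2) and (9), lie at distance $\gtrsim k$. Normalizing gives $\mathrm{res}(G_N)\gtrsim1/k$. ∎

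## 5 Random Directions

On a grid, a focused density of small mass can imitate a spread-out one. To rule this out for random directions, we show that the samples control $Z(\eta)$. The main step bounds a signed sum of samples by the mass of $\eta$ and a small multiple of $Z(\eta)$, which can later be absorbed.

Throughout this section, $\delta$ is small and $L=\log(1/\delta)$.

### 5.1 Spread Families of Lines

**Definition 3.** A finite family $(\ell_j)$ in $\mathcal L$ is *$H$-spread* if every ball of radius $\omega\ge\delta$ contains at most $H\omega/\delta$ of its members.

This is a non-concentration condition of the type used by Katz and Tao [9]. Such a family has $O(H/\delta)$ members. Summing over dyadic shells gives, for every $\ell$,
$$\sum_{j:\,d(\ell_j,\ell)>\delta}\frac1{d(\ell_j,\ell)}\lesssim\frac{HL}\delta.\tag{10}$$

Let $T_\ell^s=\{p\in2\mathbb D:|\vec\theta\cdot p-b|\le12s\}$. As in Córdoba's Kakeya argument [10], we use
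$$|T_\ell^s\cap T_{\ell'}^{s'}|\lesssim\frac{ss'}{d(\ell,\ell')}.\tag{11}$$
To check this, let $s\le s'$. If $d(\ell,\ell')\le48s'$, use $|T_\ell^s|\lesssim s$. Otherwise, strips that meet do so at an angle $\gtrsim d(\ell,\ell')$.

The use of random signs on ReLU pieces localized to thin strips is in the spirit of zonoid approximation [11]. Here the strips may overlap heavily. We remove the heavily covered points and expand the removed pieces again in ReLUs.

**Lemma 5 (Signed Sums).** Let $1\le H\le\delta^{-2}$ and let $(\ell_j)$ be $H$-spread. There are signs $\xi_j=\pm1$ such that, for every signed measure $\eta$ on $\mathbb D$,
$$\Big|\sum_j\xi_jU\eta(\ell_j)\Big|\lesssim\sqrt H\,\Big(L^{11}\delta\|\eta\|+L^{-4}\delta^{-3/2}Z(\eta)\Big).$$

*Proof.* **Step 1: decompose into scales.** For dyadic $s\le1/4$, put
$$F_{j,s}=\mathbf 1_{2\mathbb D}\cdot\big(\sigma_{\ell_j}*(\gamma_s-\gamma_{2s})\big),\qquad\Gamma_s=\gamma_s+\gamma_{2s}.$$
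Put also $F_{j,1/2}=\mathbf 1_{2\mathbb D}\cdot(\sigma_{\ell_j}*\gamma_{1/2})$ and $\Gamma_{1/2}=\gamma_{1/2}$. Telescoping gives
$$\sigma_{\ell_j}=\sum_sF_{j,s}*\Gamma_s\qquad\text{on }\mathbb D.$$
Radial mollifiers preserve affine functions, so $|F_{j,s}|\lesssim s\mathbf 1_{T^s_{\ell_j}}$.

The scales $s<\delta^3$ contribute $O(H\delta^2\|\eta\|)=O(\sqrt H\,\delta\|\eta\|)$ for any signs. There remain $O(L)$ scales. Fix one, and write $F_j=F_{j,s}$ and $T_j=T_{\ell_j}^s$.

**Step 2: remove the crowded points.** Let $E$ be the set of points lying in more than $n_s=HL^{19}(\delta/s)^2$ of the strips $T_j$. By Minkowski's inequality, the functions $g_j=(F_j\mathbf 1_{E^c})*\Gamma_s$ satisfy
$$\Big(\sum_jg_j^2\Big)^{1/2}\lesssim s\sqrt{n_s}=\sqrt H\,L^{19/2}\delta.\tag{12}$$

We claim that, for every $j$,
$$|T_j\cap E|\lesssim\alpha s,\qquad\alpha=\min\{1,\ L^{-18}(s/\delta)^3\}.\tag{13}$$
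This is clear if $\alpha=1$. Otherwise $s/\delta<L^6$, so $n_s\ge2H$. At most $H$ members of the family are within $\delta$ of $\ell_j$. Each point of $T_j\cap E$ therefore lies in at least $n_s/2$ of the remaining strips. By (10) and (11),
$$|T_j\cap E|\lesssim n_s^{-1}s^2HL/\delta=\alpha s.$$

**Step 3: expand the removed pieces.** By Lemma 1, $(F_j\mathbf 1_E)*\Gamma_s=\int\varphi_j(\ell)\sigma_\ell\,d\ell$ on $\mathbb D$, with
$$|\varphi_j(\ell)|\lesssim s\int_{T_j\cap E}\frac{dp}{(s+|\vec\theta\cdot p-b|)^4}.$$
Write $\varphi_j(Q)=\sup_Q|\varphi_j|$. We need two estimates.

First, decomposing the integral into dyadic strips around $\ell$ and using (11) gives $|\varphi_j(\ell)|\lesssim1/(s\,d(\ell,\ell_j))$. By (13), also $|\varphi_j|\lesssim\alpha s^{-2}\le1/(s\delta)$, because $\alpha\le\alpha^{1/3}\le s/\delta$. Thus
$$\varphi_j(Q)\lesssim\frac1{s\,(\delta+d(Q,\ell_j))}.\tag{14}$$

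Second, fix a column $\mathcal C$. For fixed $p\in2\mathbb D$, the number $\vec\theta\cdot p$ varies by $O(\delta)$ across it, so
$$\sum_{Q\in\mathcal C}\sup_{\ell\in Q}(s+|\vec\theta\cdot p-b|)^{-4}\lesssim\sum_{i\ge0}(s+i\delta)^{-4}\lesssim s^{-4}(1+s/\delta).$$
Together with (13), this gives
$$\sum_{Q\in\mathcal C}\varphi_j(Q)\lesssim\alpha s^{-2}(1+s/\delta)\lesssim L^{-12}s\,\delta^{-3}.\tag{15}$$
For $s\le\delta$ the last inequality is immediate. For $s>\delta$, use $\alpha\le\alpha^{2/3}\le L^{-12}(s/\delta)^2$.

Multiplying (14) and (15), we obtain for every $\lambda>0$
$$\sum_{Q\in\mathcal C:\ \delta+d(Q,\ell_j)\ge\lambda}\varphi_j(Q)^2\lesssim\frac{L^{-12}\delta^{-3}}\lambda.\tag{16}$$

**Step 4: sum over a ball.** Let $B$ have centre $\ell_0$ and radius $\omega\ge\delta$, and put $d_j=d(\ell_j,\ell_0)$. We bound $\sum_j\sum_{Q\cap B\neq\emptyset}\varphi_j(Q)^2$.

If $d_j>10\omega$, the cells meeting $B$ are at distance at least $d_j/2$ from $\ell_j$ and occupy $O(\omega/\delta)$ columns. By (16), the index $j$ contributes $O(L^{-12}\delta^{-4}\omega/d_j)$. By (10), these indices together contribute $O(HL^{-11}\delta^{-5}\omega)$.

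There are $O(H\omega/\delta)$ other indices. For each, divide all cells into $O(L)$ dyadic shells $\delta+d(Q,\ell_j)\asymp\lambda$. A shell occupies $O(\lambda/\delta)$ columns, so by (16) it contributes $O(L^{-12}\delta^{-4})$. The total is again $O(HL^{-11}\delta^{-5}\omega)$. Hence
$$\Big\|\Big(\sum_j\varphi_j^2\Big)^{1/2}\Big\|_*\lesssim\sqrt H\,L^{-11/2}\delta^{-3/2}.\tag{17}$$

**Step 5: choose the signs.** Take independent uniform signs. The number of indices and the Lipschitz constants of $g_j$ and $\varphi_j$ are bounded by a fixed power of $1/\delta$. Apply Hoeffding's inequality on nets of $\mathbb D$ and $\mathcal L$ whose mesh is a sufficiently high fixed power of $\delta$. A union bound gives one choice of signs such that, everywhere and at all $O(L)$ scales,
$$\Big|\sum\xi_jg_j\Big|\lesssim\sqrt L\Big(\sum g_j^2\Big)^{1/2}+\delta,\qquad\Big|\sum\xi_j\varphi_j\Big|\lesssim\sqrt L\Big(\sum\varphi_j^2\Big)^{1/2}+\delta.$$
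The contribution of one scale to $\sum\xi_jU\eta(\ell_j)$ is
$$\int\sum_j\xi_jg_j\,d\eta+\int_{\mathcal L}\Big(\sum_j\xi_j\varphi_j\Big)U\eta\,d\ell.$$
By (12) and (17), this is $O\big(\sqrt H(L^{10}\delta\|\eta\|+L^{-5}\delta^{-3/2}Z(\eta))\big)$. Sum over the scales. ∎

### 5.2 From Signed Sums to Samples

Lemma 5 applies only to spread families, so we use functions that may be left undefined elsewhere. A class of partial $\{0,1\}$-valued functions *shatters* a set if it realizes every $\{0,1\}$-pattern on that set. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran [12].

**Lemma 6 (Disambiguation).** Suppose that a class of partial functions on $n$ points shatters no set of more than $D$ points. Then there is a family of at most $(n+1)^{D\log_2(n+1)}$ total functions containing an extension of each member.

*Proof.* Give a subclass the weight equal to the number of sets it shatters. A nonempty subclass has weight between $1$ and $(n+1)^D$. Its weight is at least the sum of the weights of its two parts taking the values $0$ and $1$ at a given point. Indeed, a set shattered by both parts remains shattered after that point is added.

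To extend a member, start with the whole class and scan the points in order. At each point predict the value whose part has larger weight, breaking ties by a fixed rule. If the member has the opposite value, correct the prediction and pass to the corresponding part. Each correction at least halves the weight, and the positions of the corrections determine the extension. ∎

Let $V$ consist of $m$ independent uniform points of $\mathbb S^2$, with $m$ large. Choose a dyadic $\delta$ such that $C_0L\le m\delta^2\le5C_0L$, for a large constant $C_0$. Call a sample *regular* if every cell contains between $1$ and $C_1L$ of its points. By Chernoff's inequality, for suitable $C_0$ and $C_1\ge1$ this has probability at least $1-m^{-2}$.

**Proposition 3 (Sampling Inequality).** With probability at least $1-1/m$, every signed measure $\eta$ on $\mathbb D$ with $\|\eta\|\le1$ satisfies
$$Z(\eta)\le C\Big(\max_{V\cap\mathcal L}|U\eta|+L^{15}\delta^{5/2}\Big).\tag{18}$$

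*Proof.* We use the double sampling argument of Vapnik and Chervonenkis [13]. By density we may restrict $\eta$ to a countable symmetric set, so all events below are measurable.

**Step 1: extract a level set.** Suppose that $V$ is regular and that $\eta$ violates (18), with $C$ large. Put $u=U\eta$ and $\varepsilon=\max_{V\cap\mathcal L}|u|$. Choose a dyadic $z$ with $z\le Z(\eta)<2z$. Then
$$L^{15}\delta^{5/2}\le z\lesssim1.\tag{19}$$

There is a $\varphi$, constant on cells, with
$$\|\varphi\|_*\le1,\qquad1\lesssim\varphi\le\delta^{-1/2},\qquad\int\varphi|u|\,d\ell\ge z/2.$$
To obtain it, replace a near-maximizer in Definition 2 by the cellwise supremum of its modulus, and take a convex combination with a small constant.

The region where $|u|\le4\varepsilon+\delta^3$ contributes at most $z/4$ to the integral. Since $V$ meets every cell and $u$ is $O(1)$-Lipschitz in $(\theta,b)$, we have $|u|\le\varepsilon+O(\delta)$. Outside that region, therefore, $\delta^3<|u|\lesssim\delta$.

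Divide the remaining values of $u$ and $\varphi$ dyadically, and change the sign of $\eta$ if necessary. We find dyadic numbers $\rho,\lambda$ with
$$\max\{2\varepsilon,\delta^3/2\}\le\rho\lesssim\delta,\qquad1\lesssim\lambda\le\delta^{-1/2},$$
such that $\Omega=\{u\ge\rho,\ \varphi\ge\lambda\}$ satisfies $\rho\lambda|\Omega|\gtrsim z/L^2$.

**Step 2: draw a second sample.** Let $V'$ be an independent copy of $V$, and let $A=V'\cap\Omega$. A ball of radius $\omega\ge\delta$ meets at most $\omega/(\lambda\delta)^2$ cells on which $\varphi\ge\lambda$. If $V'$ is regular, then $A$ is $H$-spread with
$$H=\frac{C_1L}{\lambda^2\delta},\qquad1\le H\le\delta^{-2}.$$
By (19), $m|\Omega|\gtrsim L^{14}$. So with conditional probability at least $1/2$, the sample $V'$ is regular and $|A|\gtrsim m|\Omega|$. In that case
$$|A|\ge n_0:=\frac{c\sqrt H\,z}{L^{3/2}\delta^{3/2}\rho},\qquad n_0\gtrsim L^{13}.\tag{20}$$

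For each of the $O(L^3)$ possible triples $(z,\rho,\lambda)$, call a measure $\eta$ *admissible* if $\|\eta\|\le1$ and $Z(\eta)\le2z$. Let $\mathcal E(z,\rho,\lambda)$ be the event that some admissible $\eta$ has $|U\eta|\le\rho/2$ on $V\cap\mathcal L$ and $U\eta\ge\rho$ on an $H$-spread subset of $V'\cap\mathcal L$ with at least $n_0$ points. We have shown that
$$\Pr[\text{(18) fails}]\le m^{-2}+2\sum_{z,\rho,\lambda}\Pr[\mathcal E(z,\rho,\lambda)].\tag{21}$$

**Step 3: bound the shattered sets.** Fix a triple. Pair the $i$th points of $V$ and $V'$, and condition on the unordered pairs. Let $Y=(V\cup V')\cap\mathcal L$.

For each admissible $\eta$, and each $H$-spread $A\subset Y$ on which $U\eta\ge\rho$, consider the partial function on $Y$ equal to $1$ on $A$ and to $0$ where $|U\eta|\le\rho/2$. This class depends only on the unordered pairs.

Let $\{\ell_1,\dots,\ell_D\}$ be a largest shattered set. The pattern of all ones shows that it is $H$-spread. Take the signs $\xi_j$ from Lemma 5. Let $\eta_+$ realize the pattern with ones exactly where $\xi_j=1$, and let $\eta_-$ realize the opposite pattern. Then
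$$\frac{\rho D}2\le\sum_j\xi_jU(\eta_+-\eta_-)(\ell_j)\lesssim\sqrt H\big(L^{11}\delta+L^{-4}\delta^{-3/2}z\big)\lesssim\sqrt H\,L^{-4}\delta^{-3/2}z,$$
where the last step uses (19). Comparison with (20) gives $D\lesssim L^{-5/2}n_0$.

**Step 4: split the pairs.** By Lemma 6, the class extends to a family of at most $\exp(O(DL^2))=\exp(O(L^{-1/2}n_0))$ total functions. On the event $\mathcal E(z,\rho,\lambda)$, one of them has at least $n_0$ ones, all in $V'$. The pairs are split between $V$ and $V'$ by independent fair coins, so for a fixed function this has probability at most $2^{-n_0}$. For large $m$ we conclude that $\Pr[\mathcal E(z,\rho,\lambda)]\le2^{-n_0/2}$. Now (20) and (21) finish the proof. ∎

### 5.3 The Sampled Inverse Estimate

**Theorem 3 (Random Directions).** Let $m\ge2$, and let $V$ consist of $m$ independent uniform points of $\mathbb S^2$. With probability at least $1-1/m$, simultaneously for all finite positive measures $\mu,\nu$ on $K$,
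$$\mathrm{POT}_1(\mu,\nu)\lesssim M^{3/5}\varepsilon_V^{2/5}+M\,\frac{\log^7m}{\sqrt m}.$$
On this event, $m^{-1/2}\lesssim\mathrm{res}(V)\lesssim m^{-1/2}\log^7m$.

*Proof.* Normalize $M=1/2$. Since $\mathrm{POT}_1\lesssim1$, we may assume that $m$ is large and $\varepsilon_V$ is small. Let $\eta$ be as in (3). By (6), (7) and Proposition 3, for $\delta\le s\le1$,
$$\mathrm{POT}_1(\mu,\nu)\lesssim s+s^{-3/2}Z(\eta)\lesssim s+s^{-3/2}\big(\varepsilon_V+L^{15}\delta^{5/2}\big).$$
Take $s=\max\{\varepsilon_V^{2/5},L^6\delta\}$, and recall that $L\asymp\log m$ and $\delta\asymp\sqrt{L/m}$. The lower bound on the resolution is Proposition 1. ∎

**Corollary 1 (Fixed Neurons).** Let $\mathcal N_V$ be the span of the constants and of the functions $\langle v,(1,\cdot)\rangle_+$, $v\in V$. Put
$$\mathrm{err}(V)=\sup_{\mathrm{Lip}(f)\le1}\ \inf_{g\in\mathcal N_V}\|f-g\|_{C(K)}.$$
For $m$ independent uniform directions, $\mathrm{err}(V)\lesssim m^{-1/2}\log^7m$ with probability at least $1-1/m$. For polar grids, $\mathrm{err}(G_N)\gtrsim m^{-5/12}$, and $\mathrm{err}(G_N)\asymp m^{-1/3}$ if $\ell_e$ meets $\operatorname{int}K$.

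*Proof.* By the Hahn–Banach theorem, $\mathrm{err}(V)$ is the supremum of $\int f\,d\eta$ over $1$-Lipschitz $f$ and measures $\eta$ on $K$ of mass zero with $\|\eta\|\le1$ and $\Lambda(\eta)|_V=0$. The proofs of Theorems 1 and 3 apply to any such $\eta$ in place of $(\mu-\nu)^{\rm aug}$. By Lemma 2, the normalized measure constructed for Theorem 2 is of this kind. ∎

## 6 Discussion

The choice of directions affects the exponent of the inverse estimate for persistence spheres. Among well-distributed sets, the worst resolution is of order $m^{-1/3}$, and a polar grid whose axis line crosses the window attains it. Among all sets, the best resolution is $m^{-1/2+o(1)}$, and random directions attain it. To guarantee error $r$ per unit mass, such a grid needs on the order of $r^{-3}$ evaluations, whereas $r^{-2+o(1)}$ random evaluations suffice. By Theorem 3, any measure of comparable mass that fits the random samples is then an accurate reconstruction.

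Three questions are not settled here. We have not optimized the logarithm in Theorem 3. For polar grids whose axis line misses the window, we locate the exponent only between $1/3$ and $5/12$. Finally, our lower bounds are asymptotic and concern the worst case, and the diagrams in Proposition 2 have many points. They do not determine the resolution on diagrams with far fewer points than directions.
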